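# A Short Proof of Pufferfish Privacy for Interval Occupancy in Poisson Event Streams

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ding, Ghosh, Sarkar and Gao hide the existence of events in a Poisson stream by deleting real events at random and inserting fake ones. Their main theorem asserts ε-Pufferfish privacy in every interval whose expected number of real events lies in a prescribed range. Its proof treats an adversary who observes whether the published interval is empty. We give a shorter proof of this guarantee, with the same hypotheses and constants, using one chord of a concave function and one identity. We also show that the guarantee is false for an adversary who can count the published events. A modified mechanism, which adds more fake events, protects the same intervals against an adversary who sees the entire stream.**

## I. Introduction

A sensor log can reveal private information even after user identifiers are removed. An observer who suspects that a person visited a venue at about noon may only need to check whether anything was recorded at that time.

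Ding, Ghosh, Sarkar and Gao [1] study this risk under Pufferfish privacy [2]. They model the real events as a Poisson process, delete each with a fixed probability, and insert fake events from a second Poisson process. Their main result [1, Theorem 1] calibrates these operations to hide whether a real event occurred in an interval, provided that the expected number of real events there lies in a range $[c,c']$.

The statement of that theorem does not specify what the adversary observes. Its proof analyzes one bit, which we call the *occupancy*: whether the interval contains a published event. The distinction matters, because the theorem is true for the occupancy and false for the entire published stream.

**Our Contributions.** For Poisson events and intervals with expected count in $[c,c']$, we obtain the following.

1) We give a short proof of the occupancy guarantee of [1], for all parameters allowed there (Theorem 1). The deletion probability is exactly the exponent for which a chord of $u\mapsto u^p$ has slope $e^{-\varepsilon}$. This observation removes the auxiliary function used in [1], and a single identity finishes the proof.

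2) We show that the mechanism of [1] has no finite privacy parameter once the number of published events in the interval is observed (Theorem 2). The whole-stream reading of its theorem therefore cannot be proved.

3) We prove the whole-stream guarantee after changing the distribution of the fake events (Theorem 3). The change costs more noise.

For completeness, Section III-C gives full proofs for the two problems on labeled events, for which [1] has sketches. That part applies a known coupling argument [5].

## II. Statistical Privacy and the Event Model

### A. Pufferfish Privacy

Fix a prior distribution on the data and two secrets $s,s'$ of positive probability. An observation $Z$ is *ε-Pufferfish private* for $(s,s')$ if, for every measurable set $B$,

$$e^{-\varepsilon}P(Z\in B\mid s')\le P(Z\in B\mid s)\le e^{\varepsilon}P(Z\in B\mid s').\tag{1}$$

Probabilities are taken over both the data and the mechanism. For discrete $Z$, it suffices to check that the *likelihood ratio* $P(Z=z\mid s)/P(Z=z\mid s')$ lies in $[e^{-\varepsilon},e^{\varepsilon}]$ for each possible value $z$.

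Condition (1) is preserved by *post-processing*, that is, by applying a function to $Z$ and to randomness independent of $Z$ and the secrets. To see this, condition on that randomness and average.

### B. Model

Fix $\varepsilon>0$ and $0<c\le c'$, and put $q=e^{-\varepsilon}$. The real events form a Poisson process on $[0,\infty)$ with a public intensity $\lambda(t)$. All intensities are locally integrable. The *mass* of a set is the integral of $\lambda(t)$ over it.

We consider a bounded interval $I$ of mass $\lambda\in[c,c']$. The number of real events in $I$ is then Poisson with mean $\lambda$. The secret $s$ says that this number is positive, and the pair to be protected is $(s,\neg s)$.

Section III-B uses three standard facts [3]:

- Restrictions of a Poisson process to disjoint sets are independent.
- Keeping each point independently with probability $1-p$ gives a Poisson process with the intensity multiplied by $1-p$.
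- A union of independent Poisson processes is Poisson, and the intensities add.

Theorem 1 needs only the formula for Poisson probabilities.

### C. Adversary Model

The adversary knows the prior and the mechanism, but not the mechanism's random choices. We distinguish three observations: the occupancy $Y\in\{0,1\}$ of $I$, the number $K$ of published events in $I$, and the entire published stream. The event $\{Y=1\}$ is called $\eta$ in [1].

## III. Privacy Mechanisms

### A. Problem 1: Protecting Existence When Occupancy Is Observed

**Mechanism 1** (from [1]): Delete each real event independently with probability

$$p=\frac1{c'}\ln\bigl(1+q(e^{c'}-1)\bigr)\in(0,1).$$

Publish the survivors together with an independent Poisson process of fake events, of intensity $\Lambda(t)\ge\frac{\lambda(t)}{c}\ln(1+q)$.

Write $\Lambda=\int_I\Lambda(t)\,dt$. Since $\lambda\ge c$, we have $e^\Lambda-1\ge q$.

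**Theorem 1** ([1, Theorem 1], with the observation made explicit)**.** *Under Mechanism 1, the occupancy $Y$ of any interval $I$ of mass $\lambda\in[c,c']$ is ε-Pufferfish private for $(s,\neg s)$.*

*Proof.* Given $s$, all real events in $I$ are deleted with probability

$$a=\frac{\sum_{n\ge1}p^n\lambda^n/n!}{\sum_{n\ge1}\lambda^n/n!}=\frac{e^{p\lambda}-1}{e^\lambda-1}.\tag{2}$$

This is the slope of the chord of the concave function $u\mapsto u^p$ over $[1,e^\lambda]$. It is at least the slope over $[1,e^{c'}]$, which equals $q$ by the choice of $p$. Hence $q\le a\le1$.

The published interval is empty with probability $ae^{-\Lambda}$ given $s$, and $e^{-\Lambda}$ given $\neg s$. So the likelihood ratio at $Y=0$ is $a\in[q,1]$, and at $Y=1$ it is

$$\frac{1-ae^{-\Lambda}}{1-e^{-\Lambda}}=1+\frac{1-a}{e^\Lambda-1}\in\Bigl[1,\;1+\frac{1-q}{q}\Bigr]=[1,e^\varepsilon].\tag{3}$$

□

**Comparison with the original proof.** The idea of comparing the two probabilities of an empty interval comes from [1]. The proof there computes them by Poisson thinning. It obtains $a\ge q$ from the monotonicity of

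$$x\mapsto x^{-1}\ln\bigl(1+q(e^x-1)\bigr),$$

which it states without proof. It then estimates the second ratio through the intermediate bound $e^{-\Lambda}\le(e^\varepsilon-1)/(e^\varepsilon-e^{-\varepsilon})$.

The chord proves $a\ge q$ directly, with no auxiliary function. The identity in (3) gives both bounds on the second ratio at once. It also avoids a slip in the last line of that proof, which asserts $a\ge1$.

**The role of the constants.** At $\lambda=c'$ we have $a=q$, so no smaller deletion probability works. If also $c=c'$ and $e^\Lambda-1=q$, the ratio (3) equals $e^\varepsilon$, so with this $p$ no smaller $\Lambda$ works. In this extremal case $Y$ is exactly randomized response [4]: it reports the secret truthfully with probability $1/(1+q)$.

### B. Problem 2: Protecting Existence When the Stream Is Observed

We first show that Theorem 1 does not extend to the count. For any observation $Z$,

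$$P(Z\in B)=(1-e^{-\lambda})P(Z\in B\mid s)+e^{-\lambda}P(Z\in B\mid\neg s).\tag{4}$$

**Theorem 2.** *Under Mechanism 1, for any interval $I$ of mass $\lambda\in[c,c']$ and any integer $k\ge0$,*

$$\frac{P(K=k\mid s)}{P(K=k\mid\neg s)}=\frac{e^{p\lambda}\bigl(1+(1-p)\lambda/\Lambda\bigr)^k-1}{e^\lambda-1}.$$

*Consequently, neither $K$ nor the entire stream satisfies (1) with any finite privacy parameter.*

*Proof.* Unconditionally, $K$ is Poisson with mean $\Lambda+(1-p)\lambda$. Given $\neg s$, it is Poisson with mean $\Lambda$. Therefore

$$\frac{P(K=k)}{P(K=k\mid\neg s)}=e^{-(1-p)\lambda}\Bigl(1+\frac{(1-p)\lambda}{\Lambda}\Bigr)^k.$$

Substituting into (4) gives the formula. It tends to infinity with $k$ because $p<1$. Finally, $K$ is a function of the stream. □

The tail of the fake count is too light to account for a crowded interval. We repair this by adding a geometric number of imitations of the surviving events.

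Keep $p$ as before and set

$$\kappa=\ln\bigl(1+(1-e^{-c})(e^\varepsilon-1)\bigr),\qquad h=\frac{\kappa}{4(1-p)},$$

$$m=\lceil c'/h\rceil+1,\qquad r=e^{-\kappa/(2m)}.$$

Cut the time axis into consecutive intervals of mass $h$, called *cells*. If the total mass is finite, the last cell may be lighter.

**Mechanism 1′:** Delete each real event independently with probability $p$. Independently for each cell $C$, draw an integer $G_C\ge0$ with $P(G_C=g)=(1-r)r^g$, and generate $G_C$ independent Poisson processes of intensity $(1-p)\lambda(t)$ on $C$. Publish all these fake events together with the survivors.

**Theorem 3.** *Under Mechanism 1′, for every interval $I$ of mass $\lambda\in[c,c']$, the entire published stream is ε-Pufferfish private for $(s,\neg s)$.*

*Proof.* Let $F$ be the set of all fake events, and let $R$ be the set of survivors in $I$. Adding the survivors outside $I$ is post-processing, so it suffices to treat $Z=F\cup R$. The set $F$ is independent of the real events and their deletions, and $Z=F$ given $\neg s$.

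Given $s$, the set $R$ is empty with the probability $a\ge q$ of (2). Hence

$$P(Z\in B\mid s)\ge q\,P(F\in B)=q\,P(Z\in B\mid\neg s).$$

For the upper bound, let $J$ be the union of the cells that meet $I$ in positive mass. There are at most $m$ of them. Only the first and last can extend beyond $I$, so $J\setminus I$ has mass at most $2h$. Let $R'$ be an independent Poisson process of intensity $(1-p)\lambda(t)$ on $J\setminus I$. It is empty with probability at least $e^{-2h(1-p)}=e^{-\kappa/2}$.

Unconditionally, $R\cup R'$ consists of one further independent copy of the Poisson process in each cell of $J$. Thus $Z\cup R'$ has the law of $F$ with each of these $G_C$ increased by one. Since $P(G_C+1=g)\le r^{-1}P(G_C=g)$ for every $g$, summing over the values of these $G_C$ gives the second inequality in

$$e^{-\kappa/2}P(Z\in B)\le P(Z\cup R'\in B)\le r^{-m}P(F\in B).$$

As $r^{-m}=e^{\kappa/2}$, we obtain $P(Z\in B)\le e^\kappa P(Z\in B\mid\neg s)$. By (4) and $\lambda\ge c$,

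$$P(Z\in B\mid s)\le\Bigl(1+\frac{e^\kappa-1}{1-e^{-\lambda}}\Bigr)P(Z\in B\mid\neg s)\le e^\varepsilon P(Z\in B\mid\neg s).$$

□

**Utility analysis.** The mean fake intensity is $(1-p)\lambda(t)\,r/(1-r)$. Subtracting its integral from a published range count and dividing by $1-p$ gives an unbiased estimate of the real count. The fake count is no longer Poisson, so the error bound of [1, Theorem 2] does not carry over. We have not optimized $h$ and $r$.

### C. Problem 3: Protecting Times and Orders of Labeled Events

Here the events need not be Poisson. Fix a time resolution $\Delta>0$.

**Mechanism 2** (from [1]): Publish each time $t_i$ as $t_i+\xi_i$, where the $\xi_i$ are independent Laplace variables of scale $b=2\Delta/\varepsilon$.

The next lemma is the argument behind the Wasserstein mechanism [5].

**Lemma 1.** *Let $T,T'$ be random vectors in $\mathbb R^d$ with $\|T-T'\|_1\le D$ almost surely. Let $\xi$ be independent of them, with independent Laplace coordinates of scale $b$. Then the densities of $T+\xi$ and $T'+\xi$ are within a factor $e^{D/b}$ of each other.*

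*Proof.* The density $g$ of $\xi$ is proportional to $e^{-\|x\|_1/b}$. The triangle inequality gives $g(w-T)\le e^{D/b}g(w-T')$. Take expectations, and then exchange $T$ and $T'$. □

**Theorem 4** (cf. [1, Theorems 3 and 5])**.** *Mechanism 2 has the following properties.*

*(i) Let $I,I'$ be adjacent intervals of length $\Delta$. For any prior, the published time of an event is ε-Pufferfish private for $(t\in I,\ t\in I')$. For the uniform prior on $I\cup I'$, the parameter improves to $\varepsilon/2$.*

*(ii) For any prior supported on $|t_i-t_j|\le\Delta$, the difference of the two published times, and hence their order, is ε-Pufferfish private for $(t_i<t_j,\ t_j<t_i)$. If the prior is also symmetric in $t_i$ and $t_j$, the same holds for the pair of published times.*

*Proof.* (i) Draws from the two conditional priors differ by at most $2\Delta$, so Lemma 1 applies with $D/b=\varepsilon$. In the uniform case, couple the draws by a translation of length $\Delta$.

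(ii) Under either secret, $t_i-t_j\in[-\Delta,\Delta]$. Lemma 1 with $D=2\Delta$ therefore protects $t_i-t_j+\xi_i$, and subtracting $\xi_j$ is post-processing. For a symmetric prior, swapping the two times couples the conditional priors at $\ell_1$ distance $2|t_i-t_j|\le2\Delta$. Lemma 1 then applies to the pair. □

## IV. Numerical Illustration

We evaluate the formulas at $c=1$, $c'=2$ and $\varepsilon=1$, a setting used in the experiments of [1]. Take $\lambda=1$ and the smallest permitted fake rate. Then $p\approx0.605$ and $\Lambda\approx0.313$, and privacy requires all likelihood ratios to lie in $[e^{-1},e]\approx[0.37,2.72]$.

| Observation under Mechanism 1 | Likelihood ratio |
|---|---|
| $Y=0$, equivalently $K=0$ | 0.48 |
| $Y=1$ | 2.40 |
| $K=1$ | 1.83 |
| $K=2$ | 4.87 |

Two published events already violate the bound, and this outcome is not rare. The event $K\ge2$ has probability about $0.23$ given $s$ and $0.04$ given $\neg s$. Mechanism 1′ removes the violation, but raises the mean fake intensity from about $0.31\lambda(t)$ to about $6.3\lambda(t)$.

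## V. Related Work

The closest work is [1], which supplies the model, Mechanisms 1 and 2, and the constants of Theorem 1. We know of no other proof of that theorem. Pufferfish privacy is due to Kifer and Machanavajjhala [2]. Song, Wang and Chaudhuri [5] calibrate Laplace noise by couplings, and Theorem 4 is an application of their method.

The limitation of Poisson noise is familiar in differential privacy. Ghazi, Kumar, Manurangsi and Pagh [6] prove an approximate guarantee for it. Case, Honaker and Movahedi [7] point out that its tail ratios are unbounded and turn to heavier tails. Theorem 2 exhibits the same phenomenon for the existence secret under a Poisson prior.

Geometric noise is a standard way to hide a unit shift [8]. Ghazi, Kumar and Manurangsi [9] combine it with random dropping and additional dummy messages to obtain pure privacy for counting in the shuffle model. Mechanism 1′ applies the geometric shift bound to the number of copies of a point process, and handles intervals that are not aligned with the cells.

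## VI. Conclusion

The occupancy guarantee of [1] follows from the concavity of $u^p$ and the identity (3). For the original mechanism, that guarantee does not extend to counts or to the entire stream. A geometric number of fake Poisson copies gives the whole-stream guarantee in the same model. It would be useful to determine the least fake intensity that achieves it for all intervals of mass in $[c,c']$.
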